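# Fast Rates for Regularized Objectives Need More Than Pairwise Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sridharan, Srebro and Shalev-Shwartz proved that a strongly convex objective built from a Lipschitz loss of a linear prediction converges at rate $1/n$ on an i.i.d. sample, uniformly over approximate minimizers. We determine what remains when the examples are only pairwise independent. Fix a small regularization parameter and a small failure probability, and take the worst case over distributions on the Euclidean unit ball in any dimension. The uniform rate drops to $1/\log^2 n$. For the SVM objective, the exact empirical minimizer has rate $n^{-1/2-o(1)}$, whereas the optimal rate over all learning rules is $n^{-3/4}$ and is attained by a logarithmic smoothing of the loss. The optimal oracle inequality for the hinge loss has rate $n^{-3/8}$, while the best-tuned SVM has rate $n^{-1/4-o(1)}$. For general Lipschitz losses, the uniform $1/n$ rate requires $\Omega(n)$-wise independence.

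## 1 Introduction

Our subject is the minimization of
$$F(w)=\mathbb E_\theta[f(w;\theta)] \tag{1}$$
over a convex set $W$, given examples $\theta_1,\dots,\theta_n$ that are each distributed as $\theta$. Let $w^*$ minimize $F$, and let $\hat w$ minimize
$$\hat F(w)=\hat{\mathbb E}[f(w;\theta)]=\frac1n\sum_{i=1}^n f(w;\theta_i). \tag{2}$$
Suppose that $F$ is $\lambda$-strongly convex and that the random part of $f$ is a Lipschitz function of one linear prediction. Sridharan, Srebro and Shalev-Shwartz (2008) showed that, for an i.i.d. sample, with high probability every $w\in W$ satisfies
$$F(w)-F(w^*)\le(1+a)\big(\hat F(w)-\hat F(w^*)\big)+O\Big(\frac{1+1/a}{\lambda n}\Big). \tag{3}$$

How far can the independence assumption be relaxed? Call the sample *$k$-wise independent* if every $k$ of the examples are independent. There is reason to hope that $k=2$ suffices. For $f(w;x)=\langle w,x\rangle+\frac\lambda2\|w\|^2$, the regret $F(\hat w)-F(w^*)$ equals $\|\hat{\mathbb E}x-\mathbb Ex\|^2/(2\lambda)$, so its $1/n$ rate is a variance computation. For every convex Lipschitz loss with this regularizer, the bound $\mathbb E\|\hat w-w^*\|^2=O(1/(\lambda^2n))$ also uses only pairwise independence.

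For nonsmooth objectives this hope fails, and guarantees that coincide on i.i.d. samples come apart. For fixed $\lambda\le1/40$ and fixed failure probability $\delta\le1/16$, we prove the following worst-case rates.

| Guarantee | i.i.d. | Pairwise independent |
|---|---|---|
| Remainder in (3) | $1/n$ | $1/\log^2n$ (Theorem 1) |
| SVM objective, best learning rule | $1/n$ | $n^{-3/4}$ (Theorem 4) |
| SVM objective, empirical minimizer | $1/n$ | $n^{-1/2-o(1)}$ (Theorem 5) |
| Convex Lipschitz loss without linear structure, best rule | $1/n$ | $n^{-1/2}$ (Theorems 5 and 6) |

We work in Euclidean spaces of arbitrary finite dimension. The upper bounds do not depend on the dimension, and the lower bounds let it grow with $n$. Lipschitz constants and feature norms are normalized to one. The letters $c$ and $C$ denote positive absolute constants.

## 2 Uniform Concentration under Limited Independence

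We keep the two hypotheses under which (3) was proved.

**Condition 1.** $f(w;\theta)=h(\langle w,x\rangle;\theta)+N(w)$, where $x=x(\theta)$ satisfies $\|x\|\le1$ and $h(\cdot\,;\theta):\mathbb R\to\mathbb R$ is 1-Lipschitz.

**Condition 2.** $F$ is $\lambda$-strongly convex. In particular, $F(w)-F(w^*)\ge\frac\lambda2\|w-w^*\|^2$ on $W$.

The function $h$ need not be convex. Under $k$-wise independence, the role of the sample size is played by
$$n_k=k\log^2(en/k).$$

**Theorem 1.** *Let $2\le k\le n$.*

*(a) Assume Conditions 1 and 2 and a $k$-wise independent sample. For $a,\delta\in(0,1]$, with probability at least $1-\delta$, every $w\in W$ satisfies*
$$F(w)-F(w^*)\le(1+a)\big(\hat F(w)-\hat F(w^*)\big)+\frac C{a\delta\lambda}\Big(\frac1{n_k}+\frac{\log^2k}n\Big),$$
*and also the same inequality with $F$ and $\hat F$ exchanged.*

*(b) For $n\ge8$ and $\lambda>0$, there are a problem satisfying both conditions and a $k$-wise independent sample such that, with probability at least $1/2$, some $w\in W$ has*
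$$\hat F(w)<\hat F(w^*)\qquad\text{and}\qquad F(w)-F(w^*)\ge\frac c{\lambda n_k}.$$
*If $k\le n/\log^3n$, then $w$ can be taken to be any empirical minimizer.*

For fixed $a$ and $\delta\le1/4$, the two parts match whenever $k\le n/\log^3n$. Part (b) also shows that (3) requires $k=\Omega(n)$.

### 2.1 Proof of Theorem 1(a)

Symmetrization is unavailable. We instead split $h$ into frequency bands and treat each band by a Gaussian change of measure, as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002).

**Lemma 2.** *Let each $\Phi_\theta$ be entire and real on $\mathbb R$, with $|\Phi_\theta(t+\mathrm iy)|\le Ae^{\omega|y|}$. For even $p\in[2,k]$,*
$$\Big\|\sup_{\|v\|\le1}\big|(\hat{\mathbb E}-\mathbb E)\Phi_\theta(\langle v,x\rangle)\big|\Big\|_{L_2}\le CA\sqrt{p/n}\;e^{\omega/\sqrt{p-1}}.$$

*Proof.* Let $g,g'$ be independent standard Gaussian vectors, and put $s^2=1/(\omega\sqrt{p-1})$. The function
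$$\Psi(u;\theta)=\mathbb E_{g'}\Phi_\theta\big(\langle u,x\rangle+\mathrm is\langle g',x\rangle\big)$$
is real and bounded by $2Ae^{s^2\omega^2/2}$. The complex variable $\langle g,x\rangle+\mathrm i\langle g',x\rangle$ is rotation invariant, so the mean value property gives $\Phi_\theta(\langle v,x\rangle)=\mathbb E_g\Psi(v+sg;\theta)$.

Write $X(u)=(\hat{\mathbb E}-\mathbb E)\Psi(u;\theta)$. Hölder's inequality, applied to the density ratio of $v+sg$ and $sg$, gives
$$\sup_{\|v\|\le1}|\mathbb E_gX(v+sg)|\le e^{1/(2s^2(p-1))}\big(\mathbb E_gX(sg)^p\big)^{1/p}.$$
For fixed $u$, the $p$-th moment of $X(u)$ is the same as for an i.i.d. sample. Hoeffding's inequality therefore yields $\|X(u)\|_{L_p}\le CAe^{s^2\omega^2/2}\sqrt{p/n}$. Take $L_p$ norms in the last display and substitute the value of $s$. ∎

**Lemma 3.** *Let*
$$Z(r)=\sup_{\|v\|\le r}\big|(\hat{\mathbb E}-\mathbb E)[h(\langle w^*+v,x\rangle;\theta)-h(\langle w^*,x\rangle;\theta)]\big|.$$
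*Then $\|Z(r)\|_{L_2}\le\varepsilon r$, where $\varepsilon=C(n_k^{-1/2}+n^{-1/2}\log k)$.*

*Proof.* Let $\phi_\theta(t)$ be $[h(\langle w^*,x\rangle+rt;\theta)-h(\langle w^*,x\rangle;\theta)]/r$, clipped to $[-1,1]$. It is 1-Lipschitz, and the clipping is inactive for $|t|\le1$.

Let $K(t)\propto(\sin(t/4)/t)^4$ be Jackson's probability kernel. The convolution of $\phi_\theta$ with $\omega K(\omega\,\cdot)$ is entire of exponential type $\omega$, and is within $C/\omega$ of $\phi_\theta$ on $\mathbb R$. Any entire function of type $\omega$ that is bounded by $A$ on $\mathbb R$ satisfies the growth bound of Lemma 2 (Boas, 1954, Chapter 6).

Put $J=\lfloor\log_2k\rfloor$. Set $\omega_j=2^{j/2}$ for $0\le j\le J$, and $\omega_{J+1}=\omega_J(1+\frac16\log(n/k))$. Let $\Phi^0=0$, and for $j\ge1$ let $\Phi^j$ be the convolution at frequency $\omega_j$. Then $\Phi^j-\Phi^{j-1}$ has type $\omega_j$ and is bounded by $C/\omega_{j-1}$.

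For $j\le J$, Lemma 2 with $p=2^j$ bounds the contribution of this band by $C/\sqrt n$. For $j=J+1$, the choice $p=2^J$ gives $Cn^{-1/2}(n/k)^{1/4}\le Cn_k^{-1/2}$. Finally, $|\phi_\theta-\Phi^{J+1}|\le Cn_k^{-1/2}$. Summing proves the lemma. ∎

We finish by peeling. Let $\rho=32\varepsilon/(a\lambda\sqrt\delta)$ and $Y=\sum_{j\ge0}4^{-j}Z(2^j\rho)$. By Lemma 3, $Y\le2\varepsilon\rho/\sqrt\delta$ with probability at least $1-\delta$.

For $w\in W$, write $\Delta=F(w)-F(w^*)$ and $\hat\Delta=\hat F(w)-\hat F(w^*)$. The least $j$ with $\|w-w^*\|\le2^j\rho$ satisfies $4^j\le1+8\Delta/(\lambda\rho^2)$, by Condition 2. Hence
$$|\Delta-\hat\Delta|\le4^jY\le\frac a2\Delta+\frac{64\varepsilon^2}{a\lambda\delta}.$$
Both inequalities follow, since $(1+a)(1-a/2)\ge1$. ∎

### 2.2 Proof of Theorem 1(b)

We use the classical passage from linear independence to $k$-wise independence (Alon, Babai and Itai, 1986), with sparse vectors as in Siegel (2004).

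Let $D=\lceil\log(en/k)\rceil+3$, $M=8k$ and $\tau=1/(16\lambda D^2M)$. Split $DM$ coordinates into $D$ blocks of size $M$. An example consists of a set $S$ containing one uniformly chosen coordinate from each block, and an independent uniform sign $\xi$. Set
$$x=\mathbf 1_S/\sqrt D,\qquad f(w;\theta)=\xi\,\mathrm{dist}(\langle w,x\rangle,2\tau\mathbb Z)+\tfrac\lambda2\|w\|^2.$$
Then $F(w)=\frac\lambda2\|w\|^2$ and $w^*=0$. Let $W$ be the ball of radius $2\tau D\sqrt M$.

Draw $S_1,\dots,S_n$ independently. If $s$ of their indicator vectors sum to zero modulo 2, then their coordinates can be matched into equal pairs in every block. This has probability at most $(s/M)^{sD/2}$. Thus some $k$ of the vectors are linearly dependent with probability at most
$$\sum_{s=2}^k\Big[\frac{en}s\Big(\frac s{8k}\Big)^{D/2}\Big]^s\le\sum_{s\ge2}e^{-3s}<0.01.$$
In that case use independent signs. Otherwise draw $z$ uniformly from $\{1,2\}^{DM}$ and put $\xi_i=(-1)^{\sum_{j\in S_i}z_j}$. In both cases any $k$ signs are independent and uniform given the sets, so the sample is $k$-wise independent.

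By Cantelli's inequality, at least a quarter of the signs are negative except with probability $4/(n+4)\le1/3$. The vector $w_z=\tau\sqrt D\,z$ lies in $W$ and has $\tau/32\le F(w_z)\le\tau/8$. With the signs determined by $z$, its loss is $-\tau$ on negative examples and zero on positive ones. So $\hat F(w_z)\le-\tau/8<\hat F(0)$ with probability at least $0.65$. Since $\tau\ge c/(\lambda n_k)$, the first claim follows.

If $k\le n/\log^3n$, then $\varepsilon\le Cn_k^{-1/2}$ in Lemma 3. Put $r=\tau/(64\varepsilon)$. With probability at least $15/16$, we have $\hat F\ge-\tau/16$ on the ball of radius $r$. When both events hold, every empirical minimizer lies outside that ball, and so has regret at least $\lambda r^2/2\ge c/(\lambda n_k)$. ∎

## 3 An $n^{-3/4}$ Rate for the SVM Objective

We now take $W$ to be the whole space and
$$f(w;x,y)=\ell(\langle w,x\rangle,y)+\tfrac\lambda2\|w\|^2,\qquad\|x\|\le1. \tag{4}$$
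Here $\ell(\cdot,y)$ is convex, 1-Lipschitz and non-negative, with $\ell(0,y)\le1$. The hinge loss $[1-yz]_+$ gives the SVM objective. We write $\mathcal L(w)=F(w)-\frac\lambda2\|w\|^2$ for the expected loss.

Our rule smooths the loss with a heavy-tailed kernel:
$$\ell_\sigma(z,y)=\int\big[\ell(z+s,y)-\ell(s,y)\big]\frac{\sigma\,ds}{2(\sigma+|s|)^2}.$$
For the hinge loss this is, up to an additive constant,
$$[1-yz]_+-\tfrac\sigma2\log\big(1+|1-yz|/\sigma\big).$$
Let $F_\sigma$ and $\hat F_\sigma$ be the objectives with $\ell_\sigma$ in place of $\ell$, and let $\tilde w$ minimize $\hat F_\sigma$. A *learning rule* is any possibly randomized map from samples to vectors.

**Theorem 4.** *Let $2/n\le\delta<1$.*

*(a) Let $f$ have the form (4), let the sample be pairwise independent, and set $\sigma=\lambda^{-1}(2/(\delta n))^{3/4}$. With probability at least $1-\delta$,*
$$F(\tilde w)-F(w^*)\le\frac6{\lambda(\delta n)^{3/4}}.$$

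*(b) Let $\ell$ be the hinge loss, $\lambda\le1/40$ and $\delta\le1/16$. For every learning rule there are a distribution and a pairwise independent sample from it such that, with probability greater than $\delta$, the output $w$ has*
$$F(w)-F(w^*)\ge c\min\Big\{1,\frac1{\lambda(\delta n)^{3/4}}\Big\}.$$

The zero vector has regret at most 1, so in the range of part (b) the bounds match in $n$, $\lambda$ and $\delta$. The exact empirical minimizer is polynomially worse.

**Theorem 5.** *(a) For a pairwise independent sample and $1/n\le\delta<1$, with probability at least $1-\delta$,*
$$F(\hat w)-F(w^*)\le\frac3{\lambda\sqrt{\delta n}}.$$
*This holds even if the loss in (4) is replaced by any integrable loss that is convex and 1-Lipschitz in $w$.*

*(b) Let $\ell$ be the hinge loss, $k\ge2$, $n\ge n_0(k)$ and $\lambda\le1/40$. There are a distribution and a $k$-wise independent sample from it such that, with probability at least $0.9$,*
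$$F(\hat w)-F(w^*)\ge e^{-C\sqrt{k\log n}}\min\Big\{1,\frac1{\lambda\sqrt n}\Big\}.$$

The improvement in Theorem 4(a) depends on the linear structure of (4).

**Theorem 6.** *Replace the loss in (4) by a general convex 1-Lipschitz function of $w$, not necessarily non-negative. For every $n\ge2$, $\lambda>0$ and learning rule, there are such a problem and a pairwise independent sample on which the regret is at least $c/(\lambda\sqrt n)$ with probability at least $1/3$.*

### 3.1 Proof of Theorem 4(a)

The idea is to bound the regret by a quadratic form that does not depend on the sample. Pairwise independence is enough to estimate that form, and the curvature of $\ell_\sigma$ controls its empirical value.

Let $\mu_y$ be half the distributional second derivative of $\ell(\cdot,y)$. It is a positive measure of mass at most 1. Put $\psi(\alpha)=\alpha/(\sigma+|\alpha|)$. For some constant $\nu_y$,
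$$\ell'(z,y)=\nu_y+\int\mathrm{sign}(z-t)\,d\mu_y(t)\ \text{ a.e.},\qquad \ell_\sigma'(z,y)=\nu_y+\int\psi(z-t)\,d\mu_y(t).$$
Let $w_\sigma$ minimize $F_\sigma$. For a vector $v$, abbreviate $\alpha=\langle w_\sigma,x\rangle-t$ and $b=\langle v,x\rangle$, and define
$$\Gamma(\alpha,b)=|\alpha+b|-\psi(\alpha)(\alpha+b)\ge0.$$
Since $\nabla F_\sigma(w_\sigma)=0$,
$$F(w_\sigma+v)=\Big[F(w_\sigma)-\mathbb E\!\int\Gamma(\alpha,0)\,d\mu_y\Big]+\frac\lambda2\|v\|^2+\mathbb E\!\int\Gamma(\alpha,b)\,d\mu_y.$$
The last two terms are non-negative for every $v$, so the bracket is at most $F(w^*)$. Therefore
$$F(w_\sigma+v)-F(w^*)\le\frac\lambda2\|v\|^2+\mathbb E\!\int\Gamma(\alpha,b)\,d\mu_y. \tag{5}$$

**Lemma 7.** *Suppose $|b|\le r$ and $\sigma\le r$, and let $\varpi(\alpha)=\mathbf 1\{|\alpha|\le r\}/(\sigma+|\alpha|)$. Then*
$$\Gamma(\alpha,b)\le2\sigma+\tfrac12\varpi(\alpha)b^2,\qquad \big(\psi(\alpha+b)-\psi(\alpha)\big)b\ge\frac\sigma{3r}\varpi(\alpha)b^2.$$

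*Proof.* By symmetry, take $\alpha\ge0$. If $\alpha+b\ge0$, then $\Gamma=\sigma(\alpha+b)/(\sigma+\alpha)$. This is at most $2\sigma$ when $\alpha>r$. When $\alpha\le r$, use $\sigma|b|\le\sigma^2+b^2/4$. If $\alpha+b<0$, then $\alpha\le r$, and $|b|\le(\sigma+\alpha)+b^2/(4(\sigma+\alpha))$ gives
$$\Gamma\le2(|b|-\alpha)\le2\sigma+\frac{b^2}{2(\sigma+\alpha)}.$$
The second claim follows from
$$|\psi(\alpha+b)-\psi(\alpha)|\ge\frac{\sigma|b|}{(\sigma+|\alpha|)(\sigma+|\alpha+b|)}.$$
This is an equality when $\alpha$ and $\alpha+b$ have the same sign. Otherwise the exact numerator has the additional term $2|\alpha||\alpha+b|$. ∎

Set $\epsilon=\sqrt{2/(\delta n)}\le1$ and $r=\epsilon/\lambda$, so that $\sigma=r\sqrt\epsilon$. The weight $q(x,y)=\int\varpi(\alpha)\,d\mu_y$ is at most $1/\sigma$ and does not depend on the sample. Define
$$g=\nabla\hat F_\sigma(w_\sigma)=(\hat{\mathbb E}-\mathbb E)[\ell'_\sigma(\langle w_\sigma,x\rangle,y)\,x],\qquad \Xi=(\mathbb E-\hat{\mathbb E})[q\,xx^\top].$$
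Pairwise independence gives $\mathbb E\|g\|^2\le1/n$ and $\mathbb E\|\Xi\|_{\mathrm F}^2\le1/(\sigma^2n)$. So, with probability at least $1-\delta$, both $\|g\|\le\epsilon$ and $\|\Xi\|_{\mathrm F}\le\epsilon/\sigma$.

On this event take $v=\tilde w-w_\sigma$. The identity $\langle\nabla\hat F_\sigma(\tilde w)-\nabla\hat F_\sigma(w_\sigma),v\rangle=-\langle g,v\rangle$ gives
$$\lambda\|v\|^2+\hat{\mathbb E}\!\int\big(\psi(\alpha+b)-\psi(\alpha)\big)b\,d\mu_y\le\epsilon\|v\|.$$
Both terms on the left are non-negative. Hence $\|v\|\le r$, and the second term is at most $\epsilon r/4$. By Lemma 7,
$$\mathbb E[qb^2]=\hat{\mathbb E}[qb^2]+v^\top\Xi v\le\frac{3\epsilon r^2}{4\sigma}+\frac{\epsilon r^2}\sigma=\frac74\sigma.$$
By (5) and Lemma 7, the regret is at most $\frac12\epsilon r+2\sigma+\frac78\sigma\le3.5\sigma$, as required. ∎

Applying (5) to the empirical distribution with $v=0$ shows that $\hat F(\tilde w)-\hat F(\hat w)\le\sigma$. Thus the optimal rule is itself an approximate minimizer of the original training objective.

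### 3.2 Proofs of Theorems 4(b) and 6

One extra coordinate lets the hinge loss simulate arbitrary offsets.

**Lemma 8.** *Let $(b,u)$ be random with $|b|\le1$ and $\|u\|\le1$, and put $G(v)=\mathbb E[b-\langle v,u\rangle]_+$. Let $y=1$, and let $x$ equal*
$$\big(\tfrac12,0\big),\qquad\big(-\tfrac12,0\big),\qquad\big(\tfrac12-\tfrac b8,\tfrac u4\big)$$
*with probabilities $0.6$, $0.3$ and $0.1$. For the hinge loss,*
$$\mathcal L(w_0,v)\ge\mathcal L(2,v)=0.6+G(v)/40.$$
*If $\lambda\le1/40$, then $F(w_0,v)\ge F(2,v)$. The same holds for $\hat F$ if the frequencies of the three types are within $0.01$ of their probabilities.*

*Proof.* At $w_0=2$ the three losses are $0$, $2$ and $\frac14[b-\langle v,u\rangle]_+$. Moving to $w_0=2+2t$ raises the contribution of the first two types by at least $0.28|t|$. It lowers that of the third by at most $0.11\cdot\frac54|t|$, and lowers the regularizer by at most $4\lambda|t|\le0.1|t|$. ∎

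Balanced labels can be obtained by multiplying each $(x,y)$ by an independent sign.

We next construct a problem in which the loss decreases along a hidden ray, while the sample is invariant under a rotation of that ray.

Identify $\mathbb R^{2d}$ with $\mathbb C^d$, let $\mathbb T$ be the unit circle, and write $\mathrm{av}(v)=\frac1d\sum_jv_j$. For $\zeta\in\mathbb T^d$, a pair $i<j$ and a sign $\eta$, define the random *edge vector*
$$u=\tfrac12\big(\omega\zeta_ie_i-\omega^\eta\zeta_je_j\big),\qquad\omega\text{ uniform on }\mathbb T. \tag{6}$$
Put $p_j=v_j\bar\zeta_j$. Since $\mathbb E_\omega[\mathrm{Re}\,\bar\omega p]_+=|p|/\pi$, a uniform pair and a uniform sign give
$$\mathbb E[-\langle v,u\rangle]_+=\frac{\Omega_\zeta(v)}{4\pi},\qquad\Omega_\zeta(v)=\mathbb E_{i<j}\big(|p_i-p_j|+|p_i-\bar p_j|\big).$$

Assume $d\ge160^2$, and set $\kappa=d^{-1/4}$, $\varphi=\kappa/10$ and $\gamma=1/(48\pi)$. Define
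$$H_\zeta(v)=\frac{\Omega_\zeta(v)}{4\pi}-\gamma\,\mathrm{Re}\,\mathrm{av}(v),\qquad \mathcal Z=\{\zeta:|\mathrm{av}(\zeta)-\kappa/2|\le\kappa/4\}.$$
For $\zeta\in\mathcal Z$, the vector $v_t=t\zeta/\sqrt d$ of norm $t\ge0$ satisfies
$$\Omega_\zeta(v_t)=0,\qquad H_\zeta(v_t)\le-\tfrac\gamma4d^{-3/4}t. \tag{7}$$

For $s\in\{\pm1\}^d$, let $(T_s\zeta)_j=e^{\mathrm is_j\varphi}\zeta_j$. If $\eta=s_is_j$, then replacing $\zeta$ by $T_s\zeta$ in (6) amounts to replacing $\omega$ by $\omega e^{\mathrm is_i\varphi}$. The law of $u$ is therefore unchanged.

**Lemma 9.** *Let $s$ be uniform. Suppose that, given $s$, the law of an observation is the same for the parameters $\zeta$ and $T_s\zeta$, for every $\zeta$. Then for every estimator $v$ there is $\zeta\in\mathcal Z$ under which $\Pr(H_\zeta(v)\ge0)\ge0.4$.*

*Proof.* We first show that, if $\zeta$ and $\zeta'=T_s\zeta$ both lie in $\mathcal Z$, then
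$$H_\zeta(v)+H_{\zeta'}(v)\ge0\quad\text{for all }v. \tag{8}$$
Let $A=\frac1d\sum_j|v_j|$. Taking imaginary parts gives $|p_i-p_j|+|p_i-\bar p_j|\ge|\mathrm{Im}\,p_i|+|\mathrm{Im}\,p_j|$. Also $|\mathrm{Im}(v_j\bar\zeta_j)|+|\mathrm{Im}(v_j\bar\zeta'_j)|\ge|v_j|\sin\varphi$. Hence
$$\Omega_\zeta(v)+\Omega_{\zeta'}(v)\ge2A\sin\varphi\ge2\kappa A/11.$$
On the other hand, $v_j=p_j\zeta_j$ gives
$$|\mathrm{av}(v)|\le|\mathrm{av}(p)|\,|\mathrm{av}(\zeta)|+\frac1d\sum_j|p_j-\mathrm{av}(p)|\le\kappa A+\Omega_\zeta(v),$$
and likewise for $\zeta'$. Thus $2|\mathrm{av}(v)|\le12(\Omega_\zeta(v)+\Omega_{\zeta'}(v))$, which proves (8).

Now apply Le Cam's two-point argument under a prior. Draw the $\zeta_j$ independently with density $1+\kappa\,\mathrm{Re}\,\zeta_j$ relative to the uniform law. Each has mean $\kappa/2$, so Chebyshev's inequality gives $\Pr(\mathcal Z)\ge1-16/\sqrt d\ge0.9$.

Rotating one coordinate by $\pm\varphi$ changes its law by a $\chi^2$-divergence of at most $4\kappa^2\sin^2(\varphi/2)\le\kappa^2\varphi^2$. The relative entropy between the laws of $T_s\zeta$ and $\zeta$ is therefore at most $d\kappa^2\varphi^2=0.01$. By Pinsker's inequality, their total variation distance is below $0.08$.

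Let $\Pi(\zeta,s)=\mathbf 1_{\mathcal Z}(\zeta)\Pr(H_\zeta(v)<0\mid\zeta,s)$. By (8) and the assumed invariance, $\Pi(\zeta,s)+\Pi(T_s\zeta,s)\le1$. Hence $\mathbb E\,\Pi\le0.54$, and some $\zeta\in\mathcal Z$ has $\mathbb E_s\Pi(\zeta,s)\le0.6$. ∎

*Proof of Theorem 4(b).* Let $R\ge2$ be the largest power of two not exceeding $1/(8\delta)$. Let $d\ge160^2$ be minimal with $K:=R\binom d2\ge n$. Then $d\le C\sqrt{\delta n}$.

In Lemma 8, let $(b,u)$ be $(1,\frac\gamma d\mathbf 1)$ with probability $1/2$. Otherwise let $b=0$, and let $u$ be an edge vector with a uniform pair and sign. Then
$$G(v)=\frac{\Omega_\zeta(v)}{8\pi}+\frac12\big[1-\gamma\,\mathrm{Re}\,\mathrm{av}(v)\big]_+\ge G(0)+\frac12H_\zeta(v).$$

We assign a pair and a sign to each of the $n$ examples, to be used if that example calls for an edge vector. All other choices, including the phases $\omega$, are independent. Create $R$ slots for each pair, and sign the slots as follows.

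- With probability $1/R$, draw a uniform $s$ and give every slot of $\{i,j\}$ the sign $s_is_j$.
- Otherwise, independently for each pair, give $+1$ to a uniformly random half of its slots and $-1$ to the rest.

The signs are unbiased, and slots of different pairs are uncorrelated. Two slots of one pair have correlation $\frac1R-\frac{R-1}R\cdot\frac1{R-1}=0$. So the slot signs are pairwise independent.

Independently, with probability $1-1/K$, assign uniformly random distinct slots to the examples. Otherwise give all examples the same uniform slot, with fresh independent signs. Any two examples receive each ordered pair of slots with probability $1/K^2$, and their signs are then independent and uniform. The sample is thus exactly pairwise independent.

Let $\mathcal E$ be the event that the signs come from $s$ and the slots are distinct. It has probability at least $1/(2R)\ge4\delta$, and Lemma 9 applies conditionally on it. So for some $\zeta\in\mathcal Z$, with probability greater than $\delta$, the output $w=(w_0,v)$ has $G(v)\ge G(0)$. By Lemma 8,
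$$\mathcal L(w)\ge\mathcal L(2,0),\qquad F(w)\ge F(2,0). \tag{9}$$
In contrast, with $\epsilon=\frac\gamma4d^{-3/4}\ge c(\delta n)^{-3/8}$, equation (7) gives
$$\mathcal L(2,v_t)\le\mathcal L(2,0)-\tfrac1{80}\min\{1,\epsilon t\}. \tag{10}$$
For $t=\min\{1/\epsilon,\epsilon/(80\lambda)\}$ we obtain $F(2,0)-F(2,v_t)\ge\epsilon t/160\ge c\min\{1,\epsilon^2/\lambda\}$. ∎

*Proof of Theorem 6.* Let $d$ be the least prime at least $\max\{n,160^2\}$. The $d$ matchings
$$M_l=\{\{i,j\}:i\ne j,\ i+j\equiv l \pmod d\}$$
partition the pairs. The union of two of them is a forest, since an alternating cycle of length $2m\le d$ would force $m(l-l')\equiv0$.

An example is a list of edge vectors $(u_e)_{e\in M_l}$, with $l$ uniform and with independent uniform signs and phases. Its loss is
$$\frac{\sqrt d}2\Big(\frac2{d-1}\sum_{e\in M_l}[-\langle v,u_e\rangle]_+-\gamma\,\mathrm{Re}\,\mathrm{av}(v)\Big).$$
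This is convex, and it is 1-Lipschitz because the $u_e$ are orthogonal with norm $1/\sqrt2$. Its expectation is $\mathcal L(v)=\frac{\sqrt d}2H_\zeta(v)$.

With probability $1-1/d$, give the examples uniformly random distinct matchings, with signs $s_is_j$ for one uniform $s$. Otherwise give them one common uniform matching, with independent signs. The products $s_is_j$ along a forest are independent, so the sample is pairwise independent.

By Lemma 9 and (7), for some $\zeta$ the output $v$ satisfies, with probability at least $1/3$,
$$\mathcal L(v)\ge0,\qquad\text{whereas}\qquad\mathcal L(v_t)\le-cn^{-1/4}t\quad\text{for all }t\ge0. \tag{11}$$
Add the regularizer and optimize over $t$. ∎

### 3.3 Proof of Theorem 5

Part (a) is the classical subgradient argument (Zhang, 2001; Steinwart and Christmann, 2008). Every subgradient of an expected convex Lipschitz loss is the mean of a measurable selection of subgradients. Applying this at $w^*$ gives $g\in\partial\hat F(w^*)$ that is a centered sample mean of vectors of norm at most one. Thus $\|g\|\le1/\sqrt{\delta n}$ with probability at least $1-\delta$. Strong convexity gives $\|\hat w-w^*\|\le\|g\|/\lambda$. Since $\lambda\|w^*\|\le1$, the regret is at most $2\|g\|/\lambda+\|g\|^2/(2\lambda)$, which proves (a).

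For part (b), we let sampling noise select a truth assignment, and then arrange that the sample contains no clause violated by it. The assignment is concealed by parity constraints, a standard device in planted satisfiability (see Feldman, Perkins and Vempala, 2018).

*The distribution.* Put $m=\lceil4\sqrt{k\log_2n}\rceil$ and $d=m2^m$, and let $\beta\in(0,1]$. Use $d$ ordinary coordinates in $m$ blocks of size $2^m$, and one further coordinate $*$. In Lemma 8, choose $(b,u)$ so that $[b-\langle v,u\rangle]_+$ is, with equal probabilities, one of the following.

- A *vote* $[\beta-\xi v_j]_+$, with a uniform ordinary coordinate $j$ and a uniform sign $\xi$.
- A *clause* $\frac1m[\sum_{j\in S}\xi_jv_j-(m-2)\beta]_+$. The support $S$ has one uniform coordinate from each block, and the signs are independent and uniform.
- The *signal* $\beta[1-v_*]_+$, which will be needed in Section 4.

The expected vote loss is at least $\beta$, with equality on $[-\beta,\beta]^d$. The expected clause loss is zero at the origin. At each vertex $\beta z$, with $z\in\{\pm1\}^d$, it equals $2^{-m}\cdot2\beta/m=2\beta/d$. Consequently
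$$\mathcal L(2,\beta z,v_*)-\mathcal L(2,0,v_*)=\frac\beta{60d}. \tag{12}$$

*The sample.* Start from an i.i.d. sample. Let $V_j$ be the sum of the signs of the votes on $j$, and let $z_j=\mathrm{sign}(V_j)$, breaking ties by independent coins.

Two clause supports share more than $m/(2k)$ coordinates with probability at most $2^{m-m^2/(2k)}\le n^{-7}$ for large $n$. If any two do, leave the sample unchanged. Otherwise redraw the signs of each clause, independently and uniformly subject to $\prod_{j\in S}\xi_jz_j=-1$. Every sampled clause then has zero loss at $\beta z$.

To check $k$-wise independence, condition on the types, vote coordinates and supports, and suppose that the signs were redrawn. It suffices to show that every nonempty product of distinct signs from $k$ examples has mean zero. This is clear if the product contains only vote signs. It is also clear if it contains a nonempty proper subset of the signs of some clause.

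In the remaining case, replace each complete clause in the product by $-\prod_{j\in S}z_j$. Fix one such clause. More than $m/2\ge k$ of its coordinates lie in none of the other supports involved. One of these coordinates, $j$, belongs to none of the at most $k-1$ votes involved. Then $z_j$ is a uniform sign independent of the other factors, so the mean is zero.

*The minimizer.* We have $d\to\infty$ and $d=n^{o(1)}$. Except with probability $de^{-n/(240d)}$, every ordinary coordinate receives at least $n/(60d)$ votes. Given this, binomial anticoncentration gives $\Pr(|V_j|<\sqrt n/d^2)\le Cd^{-3/2}$. So, with probability $1-o(1)$, the signs are redrawn, the frequency condition of Lemma 8 holds, and $|V_j|\ge\sqrt n/d^2$ for every $j$.

On this event, suppose that
$$\lambda\le1/40\qquad\text{and}\qquad\lambda\beta\le1/(4d^2\sqrt n). \tag{13}$$
By Lemma 8, $\hat w_0=2$. On $[-\beta,\beta]$, the votes and the regularizer contribute $-V_jv_j/(4n)+\frac\lambda2v_j^2$, up to a constant, in coordinate $j$. Outside that interval their contribution increases with $|v_j|$. By (13) it is minimized at $\beta z_j$. The sampled clause losses are non-negative and vanish at $\beta z$, so
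$$\hat w=(2,\beta z,\hat v_*). \tag{14}$$
By (12), the regret is at least $\beta/(60d)$. Choose $\beta=\min\{1,1/(4\lambda d^2\sqrt n)\}$ and use $240d^3\le e^{C\sqrt{k\log n}}$. ∎

The same example rules out every polynomial rate in the uniform bound (3) for the hinge loss, for fixed $k$, $a\le1$ and $\lambda\le1/40$. Take $\beta=1/(3d^2)$, and replace the ordinary coordinates of $w^*$, which are zero, by $\beta z$. The expected regret is at least $\beta/(60d)$, while the empirical regret is at most $\lambda\beta^2d/2\le\beta/(240d)$. The remainder must therefore be at least $1/(360d^3)=n^{-o(1)}$.

## 4 Oracle Inequalities under Pairwise Independence

We finally compare the expected loss with that of a predictor $w_o$ of norm at most $B$. On i.i.d. samples, Sridharan et al. derive from (3) that the suitably tuned SVM has excess loss $O(B/\sqrt n)$.

**Corollary 10.** *Let $2/n\le\delta<1$, and let the loss be as in (4).*

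*(a) For a pairwise independent sample, each of the following holds with probability at least $1-\delta$, for a choice of $\lambda$ depending only on $B$, $n$ and $\delta$:*
$$\mathcal L(\tilde w)\le\mathcal L(w_o)+\frac{4B}{(\delta n)^{3/8}},\qquad\mathcal L(\hat w)\le\mathcal L(w_o)+\frac{3B}{(\delta n)^{1/4}}.$$

*(b) Take the hinge loss, $B\ge3$ and $\delta\le1/16$. For every learning rule there are a distribution, a pairwise independent sample and a predictor with $\|w_o\|\le B$ such that, with probability greater than $\delta$, the output has*
$$\mathcal L(w)\ge\mathcal L(w_o)+c\min\{1,B(\delta n)^{-3/8}\}.$$

*(c) Take the hinge loss, $k\ge2$ and $n\ge n_0(k)$. There are a distribution, a $k$-wise independent sample and a predictor with $\|w_o\|=\sqrt5$ such that, with probability at least $0.9$, simultaneously for all $\lambda>0$,*
$$\mathcal L(\hat w)\ge\mathcal L(w_o)+n^{-1/4}e^{-C\sqrt{k\log n}}.$$

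*Proof.* Every $w$ satisfies
$$\mathcal L(w)\le\mathcal L(w_o)+\tfrac\lambda2B^2+F(w)-F(w^*).$$
For (a), insert Theorem 4(a) or 5(a) and optimize $\lambda$.

For (b), use the first inequality in (9), together with (10) and $w_o=(2,v_{B/2})$.

For (c), use the example of Section 3.3 with $\beta=n^{-1/4}/(4d)$ and $w_o=(2,0,1)$. If $\lambda\le\beta$, then (13) holds, and (12) and (14) give excess loss at least $\beta/(60d)$. If $\lambda>\beta$, then $|\hat v_*|\le1/4$, because the empirical loss is $(\beta/4)$-Lipschitz in $v_*$. By Lemma 8, the signal then contributes excess loss at least $\beta/160$. ∎

For fixed $B\ge3$ and $\delta\le1/16$, reaching excess hinge loss $\epsilon$ therefore takes $\Theta(\epsilon^{-8/3})$ pairwise independent examples, while the SVM needs $\epsilon^{-4+o(1)}$. For general convex Lipschitz losses, Theorem 5(a) and (11) give $\Theta(\epsilon^{-4})$. On i.i.d. samples all three quantities are $\Theta(\epsilon^{-2})$, the last by Shalev-Shwartz et al. (2009).

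Later extensions of the $1/n$ rate, through stability (Shalev-Shwartz et al., 2009; Klochkov and Zhivotovskiy, 2021) or to vector-valued predictions (Wu et al., 2021), assume full independence. Steinwart, Hush and Scovel (2009) prove consistency of SVMs for dependent observations. Goodrich and Ramos (1997) obtain uniform approximations from samples of bounded independence, with guarantees that depend on the VC dimension. To our knowledge, the classical $1/(\lambda\sqrt n)$ argument of Theorem 5(a) was the best dimension-free guarantee available for the present problem.

The smoothing function of Section 3 is not new. It is the robust loss of Fair (1974), and related self-concordant losses are studied by Ostrovskii and Bach (2021). Our contribution is to show that it is optimal under pairwise independence. We have not determined the optimal rate over all learning rules under $k$-wise independence for fixed $k\ge3$.
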